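\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\pis}{\pi^{\star}}
\newcommand{\pir}{\pi_{\mathsf{ref}}}
\newcommand{\Vs}{V^{\star}}
\newcommand{\hV}{\widehat{V}^{\star}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\vref}{v_{\mathsf{ref}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\DC}{\mathsf{DC}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Fc}{\mathcal{F}}

\title{Simplifying the Analysis of\\ Optimal Advantage Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

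\begin{document}
\maketitle

\begin{abstract}
$A^\star$-PO trains a language model by regressing its log-likelihood ratio onto an offline estimate of the optimal advantage. Its main guarantee, due to \citet{brantley}, says that any no-regret regression oracle competes with the optimal KL-regularized policy. The original argument needs a value estimate that is uniform over prompts and two applications of Freedman's inequality. We give a short, self-contained proof that needs neither. We first remove the value error from the loss deterministically, on the observed samples. One application of Markov's inequality and a one-dimensional integral then finish the argument. Under the same assumptions, the resulting bound has explicit constants, does not depend on the number of prompts, and replaces the explicit factor $1/\beta$ by a quantity that stays bounded as $\beta\to0$. The proof also covers small offline sample sizes, where the original value estimation lemma fails.
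\end{abstract}

\section{Introduction}

Reinforcement learning (RL) with binary, verifiable rewards is widely used to teach language models to reason, and much of its cost comes from estimating values during training. \citet{brantley} avoid this cost with $A^\star$-PO, which estimates the optimal value function once, from samples of the reference policy, and then runs on-policy least squares. Their Theorem~1 bounds the reward gap of this method by three fourth roots: one for the regret of the regression oracle, one for the online samples, and one for the offline samples.

The original analysis carries the error of the value estimate through every probabilistic step. It bounds this error at all prompts simultaneously. It then concentrates the loss of the optimal policy and the loss of the learner separately, each with a fourth-moment calculation and Freedman's inequality. Only afterwards does it separate the value error from the policy error. We therefore ask: \textbf{\textit{How much of this machinery does the guarantee need?}}

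Very little of it is needed. The regret inequality holds on every sample path, so \textbf{the two errors can be separated before any probability enters}. After that, no loss has to be concentrated. What remains is the lower tail of one nonnegative sum and the error of an empirical pass rate, and a single application of Markov's inequality handles both. The passage from pass rates to values, and the passage from KL divergence to reward, both follow from the concavity of $s\mapsto\ln(1+cs)$.

The complete proof is Appendix~\ref{app:proof}. Its only outside tools are the inequalities of Markov, Jensen and Hoeffding and the data-processing inequality. It uses no lemma of \citet{brantley}.

\section{Preliminary}

Let $\rho$ be a distribution on a finite set of prompts $\Xc$, and let $r(x,y)\in\{0,1\}$ indicate whether the response $y$ solves the prompt $x$. Prompts inside expectations are always drawn from $\rho$. The accuracy of a policy is $J(\pi):=\EE_{x,y\sim\pi(\cdot|x)}[r(x,y)]$. Fix a reference policy $\pir$ and $\beta>0$. The KL-regularized optimal policy and its value are given by
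\begin{equation}\label{eq:opt}
\pis(y|x)=\pir(y|x)\,e^{(r(x,y)-\Vs(x))/\beta},\qquad
\Vs(x)=\beta\ln\EE_{y\sim\pir(\cdot|x)}\big[e^{r(x,y)/\beta}\big].
\end{equation}
Write $p(x):=\EE_{y\sim\pir(\cdot|x)}[r(x,y)]$ for the pass rate of $\pir$, and set $a:=e^{1/\beta}-1$. Because rewards are binary, $\Vs(x)=\beta\ln(1+ap(x))$.

\section{Algorithm}

We study $A^\star$-PO in the general form analyzed by \citet[Section~5]{brantley}, with a policy class $\Pi$ and an arbitrary, possibly randomized, online learning oracle.

\paragraph{Stage 1.} At each prompt $x$, draw $N$ independent responses from $\pir$, and let $\hp(x)$ be the fraction that are correct. Replacing the expectation in \eqref{eq:opt} by the sample mean gives $\hV(x)=\beta\ln(1+a\hp(x))$.

\paragraph{Stage 2.} In round $t=1,\dots,T$, the oracle uses the earlier losses to choose a distribution $q_t$ on $\Pi$. The algorithm draws $\pi_t\sim q_t$, a fresh prompt $x_t\sim\rho$, and $y_t\sim\pi_t(\cdot|x_t)$. The loss of the round and the regret of the oracle are
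\begin{align*}
\hl_t(\pi)&:=\Big(\beta\ln\frac{\pi(y_t|x_t)}{\pir(y_t|x_t)}-r(x_t,y_t)+\hV(x_t)\Big)^2,\\
\Reg(T)&:=\sum_{t=1}^T\EE_{\pi\sim q_t}\big[\hl_t(\pi)\big]-\min_{\pi\in\Pi}\sum_{t=1}^T\hl_t(\pi).
\end{align*}

\section{Theory}\label{sec:theory}

The quantity to be bounded is
\[
\Gap:=J(\pis)-\frac1T\sum_{t=1}^T\EE_{\pi\sim q_t}[J(\pi)].
\]
We keep the complexity measure and the three assumptions of \citet{brantley} unchanged. Let $D_\pi(x,y):=\ln\frac{\pi(y|x)}{\pis(y|x)}$ denote the policy error.

\begin{definition}\label{def:dc}
The decoupling coefficient $\DC(\Pi)$ is the least $d$ for which every distribution $q$ on $\Pi$ satisfies
\[
\EE_{\pi\sim q,\,x,\,y\sim\pi(\cdot|x)}\big[D_\pi(x,y)\big]
\le\sqrt{d\cdot\EE_{\pi\sim q,\,\pi'\sim q,\,x,\,y\sim\pi'(\cdot|x)}\big[D_\pi(x,y)^2\big]},
\]
where $\pi$ and $\pi'$ are independent.
\end{definition}

\begin{assumption}\label{ass:real}
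The class $\Pi$ contains $\pis$.
\end{assumption}
\begin{assumption}\label{ass:bound}
There is $C_l>0$ with $\big|\beta\ln\frac{\pi(y|x)}{\pir(y|x)}\big|\le C_l$ for all $\pi\in\Pi$ and all $x,y$.
\end{assumption}
\begin{assumption}\label{ass:vref}
There is $\vref>0$ with $p(x)\ge\vref$ at every prompt $x$.
\end{assumption}

Our bound involves the two numbers
\[
\kappa:=\min\{a,\,1/\vref\},\qquad \Lambda:=\ln(2+a\vref)\ge\ln2.
\]

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $L:=\ln(4/\delta)$. Under Assumptions~\ref{ass:real}--\ref{ass:vref}, for any $N,T\ge1$, the following holds with probability at least $1-\delta$:
\[
\max\{\Gap,0\}^4\le\DC(\Pi)\left(\frac{16\,\Reg(T)+32\,C_l^2L}{T\beta^2\Lambda^2}+\frac{72\,\kappa^2L}{N}\right).
\]
\end{theorem}

The original statement follows at once. In it, $\lesssim$ hides absolute constants, including those inside logarithms, so we take $\delta\le1/2$ as usual. A negative regret is read as zero.

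\begin{corollary}[Theorem 1 of \citealp{brantley}]\label{cor:orig}
Under Assumptions~\ref{ass:real}--\ref{ass:vref}, with probability at least $1-\delta$,
\[
\Gap\lesssim\left(\frac{\DC(\Pi)\Reg(T)}{T\beta^2}\right)^{\frac14}
+\left(\frac{\DC(\Pi)C_l^2\ln(1/\delta)}{T\beta^2}\right)^{\frac14}
+\left(\frac{\kappa^2\,\DC(\Pi)\ln(|\Xc|/\delta)}{N}\right)^{\frac14}.
\]
\end{corollary}
\begin{proof}
Use $\Lambda\ge\ln2$, $L\le3\ln(1/\delta)\le3\ln(|\Xc|/\delta)$, and the subadditivity of the fourth root.
\end{proof}

Theorem~\ref{thm:main} is stronger than Corollary~\ref{cor:orig} in two respects:
\begin{itemize}[leftmargin=*]
\item \textbf{No dependence on the number of prompts.} The value error matters only through its average over the sampled prompts, so $\ln|\Xc|$ does not appear.
\item \textbf{No explicit blow-up at small $\beta$.} From $e^{\Lambda}\ge\vref e^{1/\beta}$ and $\Lambda\ge\ln 2$ we get $1/(\beta\Lambda)\le\log_2(2/\vref)$. Hence $1/\beta$ in Corollary~\ref{cor:orig} may be replaced by $\log_2(2/\vref)$. The quantities $\DC(\Pi)$, $\Reg(T)$ and $C_l$ can of course still vary with $\beta$.
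\end{itemize}

\noindent\textbf{Remark.} Lemma~5 of \citet{brantley} asserts that $|\hV(x)-\Vs(x)|\lesssim\beta\kappa\sqrt{\ln(|\Xc|/\delta)/N}$ for all $x$, with probability at least $1-\delta/2$. Its proof bounds the derivative of $\ln(1+as)$ by $1/\vref$ between $\hp(x)$ and $p(x)$, although $\hp(x)$ can be zero. The assertion itself fails for small $N$. Take one prompt, $p(x)=\vref=\delta=1/2$ and $N=1$. With probability $1/2$ we have $\hV(x)=0$, whereas $\Vs(x)\ge1/2$ by Jensen's inequality, and the asserted bound tends to zero with $\beta$. Our Lemma~\ref{lem:chord} is valid for every $\hp(x)$ at the price of a factor $\Lambda$. We recover this factor when converting KL divergence into reward, since a large $\Lambda$ means that $\pis$ is rarely wrong.

\section{Related Work}

\paragraph{Regression-based policy optimization}
The closest work is \citet[Appendix~G]{brantley}, which contains the only earlier argument for Corollary~\ref{cor:orig} that we know of. The rewriting of the loss around $\pis$ and the route from squared error through the decoupling coefficient \citep{zhang} to KL divergence are theirs, and we retain both. A pathwise use of square-loss regret under misspecification appears in \citet{squarecb}. \citet{xu} study the same log-partition estimator within policy mirror descent and point out its large error when rollouts are scarce. \citet{sakhi} describe the target policies that such losses induce off-policy. \citet{wang} obtain polylogarithmic regret without exploration bonuses for a different algorithm, which fits a reward model, with a factor exponential in $1/\beta$. In contrast to these works, we leave the algorithm and hypotheses of $A^\star$-PO as they are and shorten the analysis.

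\paragraph{Concentration and divergence inequalities}
The individual devices that we use are classical. Bounding the exponential moment of an average of dependent variables by convexity goes back to \citet{hoeffding}. The exponential supermartingale in Step~2 is standard; see \citet[Lemmas~A.3 and~A.4]{dec}. Inequality~\eqref{eq:reward} is a one-sided form, with a weaker constant, of the distribution-dependent Pinsker inequality of \citet{ow}, which is closely related to an inequality of \citet{ks}. We derive the form that we need directly.

\section{Conclusion}

The guarantee for $A^\star$-PO follows from one pathwise inequality, one application of Markov's inequality, and the concavity of the logarithm. Separating the value error first removes both uses of Freedman's inequality, the fourth-moment calculations, and the union bound over prompts. It also gives a sharper bound, valid for every offline sample size.

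\clearpage
\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Step~1 bounds the squared policy error on the observed samples, Step~2 passes to its conditional mean, and Step~3 turns that mean into a reward gap.

\paragraph{Step 1.} Let $\Delta(x):=\hp(x)-p(x)$ and $b(x):=(\hV(x)-\Vs(x))/\beta$. The following deterministic bound is proved in Appendix~\ref{app:chord}.

\begin{lemma}\label{lem:chord}
For every $x$ and every outcome of Stage 1, $|b(x)|\le\frac32\kappa\Lambda\,|\Delta(x)|$.
\end{lemma}

By \eqref{eq:opt}, $\hl_t(\pi)=\beta^2\big(D_\pi(x_t,y_t)+b(x_t)\big)^2$, and in particular $\hl_t(\pis)=\beta^2b(x_t)^2$. Set $S_t:=\EE_{\pi\sim q_t}[D_\pi(x_t,y_t)^2]$. Using $D^2\le2(D+b)^2+2b^2$ and then comparing the oracle with $\pis\in\Pi$, we get
\begin{equation}\label{eq:path}
\sum_{t}S_t\le\frac{2}{\beta^2}\sum_t\EE_{\pi\sim q_t}\big[\hl_t(\pi)\big]+2\sum_tb(x_t)^2
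\le\frac{2\Reg(T)}{\beta^2}+4\sum_tb(x_t)^2.
\end{equation}

\paragraph{Step 2.} Let $\Fc_t$ be generated by Stage~1, the rounds before $t$, and $q_t$. Then
\[
\mu_t:=\EE[S_t\mid\Fc_t]=\EE_{\pi\sim q_t,\,\pi'\sim q_t,\,x,\,y\sim\pi'(\cdot|x)}\big[D_\pi(x,y)^2\big].
\]
Assumption~\ref{ass:bound}, applied to $\pi$ and $\pis$, gives $0\le S_t\le B:=4C_l^2/\beta^2$. Define
\[
U:=\frac NT\sum_t\Delta(x_t)^2,\qquad W:=\frac1B\sum_t\Big(\frac{\mu_t}{2}-S_t\Big).
\]

For fixed $x$, Hoeffding's inequality reads $\Pr(N\Delta(x)^2>s)\le2e^{-2s}$, so
$\EE\,e^{N\Delta(x)^2}\le1+\int_0^\infty2e^{-s}\,ds=3$.
Each $x_t$ is independent of Stage~1, so convexity gives $\EE\,e^U\le\frac1T\sum_t\EE\,e^{N\Delta(x_t)^2}\le3$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\EE[e^{-S_t/B}\mid\Fc_t]\le1-\mu_t/(2B)\le e^{-\mu_t/(2B)}$. Conditioning successively on $\Fc_T,\dots,\Fc_1$ gives $\EE\,e^W\le1$.

By Markov's inequality, $e^U+e^W\le4/\delta$ with probability at least $1-\delta$. On this event $U\le L$ and $W\le L$, so \eqref{eq:path} and Lemma~\ref{lem:chord} yield
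\begin{equation}\label{eq:mu}
\bar\mu:=\frac1T\sum_t\mu_t\le\frac2T\sum_tS_t+\frac{2BL}{T}
\le\frac{4\Reg(T)+8C_l^2L}{T\beta^2}+\frac{18\kappa^2\Lambda^2L}{N}.
\end{equation}

\paragraph{Step 3.} In view of \eqref{eq:mu}, it remains to show that $\max\{\Gap,0\}^4\le4\,\DC(\Pi)\bar\mu/\Lambda^2$ for any fixed $q_1,\dots,q_T$. We may assume $\Gap>0$. Draw $t$ uniformly from $\{1,\dots,T\}$, $\pi\sim q_t$ and $x\sim\rho$. Let $P$ be the law of $(t,\pi,x,y)$ when $y\sim\pi(\cdot|x)$, and let $Q$ be its law when $y\sim\pis(\cdot|x)$. By Definition~\ref{def:dc} and Jensen's inequality,
\begin{equation}\label{eq:kl}
\KL(P\|Q)=\EE_P[D_\pi(x,y)]\le\frac1T\sum_t\sqrt{\DC(\Pi)\mu_t}\le\sqrt{\DC(\Pi)\bar\mu}.
\end{equation}
By \eqref{eq:opt}, the probabilities of a wrong answer are
\[
w:=Q(r=0)=\EE_x\Big[\frac{1-p(x)}{1+ap(x)}\Big]\le\frac1{1+a\vref},\qquad P(r=0)=w+\Gap.
\]
Here $w>0$, because $D_\pi$ is bounded and $P(r=0)>0$. By data processing, $\KL(P\|Q)$ is at least the divergence between the Bernoulli laws with means $w+\Gap$ and $w$. Writing that divergence as the integral of its derivative in the first mean,
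\begin{equation}\label{eq:reward}
\KL(P\|Q)\ge\int_w^{w+\Gap}\ln\frac{u(1-w)}{w(1-u)}\,du
\ge\int_0^{\Gap}\ln\Big(1+\frac sw\Big)\,ds\ge\frac{\Lambda}{2}\,\Gap^2.
\end{equation}
The last inequality holds because concavity gives $\ln(1+s/w)\ge s\ln(1+1/w)\ge s\Lambda$ for $s\in[0,1]$. Together, \eqref{eq:kl} and \eqref{eq:reward} give $\Gap^4\le4\,\DC(\Pi)\bar\mu/\Lambda^2$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:chord}}\label{app:chord}

We have $b(x)=f(\hp(x))-f(p(x))$ for the increasing concave function $f(s):=\ln(1+as)$. The slope of a chord of $f$ does not increase when either endpoint moves to the right. The chord between $\hp(x)$ and $p(x)$ has its left endpoint at least $0$ and its right endpoint at least $\vref$. Its slope is therefore at most
\[
\frac{f(\vref)-f(0)}{\vref}\le\min\Big\{a,\frac{\Lambda}{\vref}\Big\}\le\frac32\kappa\Lambda,
\]
where we used $f(\vref)\le\min\{a\vref,\Lambda\}$ and $\Lambda\ge\ln2>2/3$. \qed

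\end{document}
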